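# Elasticity estimation with unknown drift for small-noise CEV-type diffusions: the sharp balance condition and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion with noise level $\varepsilon=n^{-\gamma}$ is observed at $n$ equidistant times. Its diffusion coefficient is parametric, for instance of CEV type. Its drift is an unknown function of constant sign and Hölder smoothness $\beta\ge0$. We prove that the critical value of $\gamma$ for root-$n$ estimation of the diffusion parameter is $\max\{3/8+\beta/2,\ 1/4+\beta\}$. Below this value we construct an estimator with the asymptotic variance available under a known drift. Above it every estimator is polynomially slower. We find the exact minimax exponent for all $\gamma$ when $\beta\ge1/2$, and on an interval beyond the critical value for every $\beta\ne1/4$. For a merely measurable drift, the rate on that interval is $(n\varepsilon)^{-4/5}$. For rough drifts, the lower bound comes from homogenization and the upper bound from an exact level-crossing identity.

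## 1 Introduction

### 1.1 CEV-type diffusions with unknown drift

Let $W$ be a standard Brownian motion. Consider the small-noise CEV model
$$dS_t=\mu(S_t)S_t\,dt+\varepsilon\nu S_t^{\vartheta}\,dW_t,\qquad S_0=s_0>0,\tag{1.1}$$
absorbed at $0$. Ning and Shimizu [13] estimate the elasticity $\vartheta$ from $n$ observations when $\mu$ is a known negative constant. They convert $\vartheta$ into a drift parameter and obtain an error of order $\varepsilon$. Their balance condition $n\varepsilon^3\to\infty$ controls the contribution of the drift to the realized variance.

This exchange between elasticity and drift suggests a converse question. If the drift is unknown, how large a change of elasticity can a change of drift imitate? The answer determines which balance condition is necessary. We study the question in the following model, which covers (1.1) after taking logarithms.

**Definition 1.1 (Drift class).** For $\beta\ge0$ and $L>1$, let $\mathcal B(\beta,L)$ be the set of Borel functions $b:\mathbb R\to[1/L,L]$ with $\|b\|_{C^\beta}\le L$. For $\beta=0$ this is the supremum norm, and no continuity is required. For integer $\beta\ge1$, the derivative of order $\beta-1$ is required to be Lipschitz.

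**Definition 1.2 (Semiparametric small-noise model).** For $b\in\mathcal B(\beta,L)$ and $\theta\in\Theta$, let
$$dX_t=b(X_t)\,dt+\varepsilon\sigma(X_t,\theta)\,dW_t,\qquad X_0=0.\tag{1.2}$$
The parameter of interest is $\theta$, and $b$ is a nuisance parameter.

### 1.2 Literature review

#### 1.2.1 Balance conditions for small-noise diffusions

For a smooth parametric drift, Sørensen and Uchida [17] estimate the diffusion parameter at rate $\sqrt n$ when $n\varepsilon^2$ is bounded below. Gloter and Sørensen [4] allow any polynomial relation between $\varepsilon$ and $n$. Guy, Larédo and Vergu [6] need no relation at all. These methods subtract a correctly specified drift. High-frequency estimation of the CKLS elasticity in [12] also uses a parametric drift.

Ignoring the drift is costly. With constant coefficients, the normalized realized variance has bias $b^2/(n\varepsilon^2)$, so it is root-$n$ consistent only for $\gamma\le1/4$. We know of no earlier minimax result for (1.2) with a nonparametric drift.

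#### 1.2.2 Variance estimation and nonlinear functionals

The effect of a rough mean on variance estimation in regression was determined by Wang, Brown, Cai and Levine [18] for fixed design, and by Shen, Gao, Witten and Han [16] for random design. Our results for $\gamma\ge1/2$ parallel [18] and use difference sequences as in [7]. In a diffusion, however, the unknown drift also generates the design. For $\beta<1/4$ this changes the threshold.

We borrow several further ideas:

- Polynomial expansion of a functional into $U$-statistics, truncation across resolution levels, and random-sign priors come from [2, 3, 10, 15].
- The reduction of diffusivity by an oscillating potential is the Lifson–Jackson effect [11]. Its statistical consequences are studied in [14].
- Level crossings are related to local time in [1], and reversibility is used to identify the diffusion coefficient in [5].

### 1.3 Contributions and paper organization

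Theorem 3.1 identifies the critical noise exponent
$$\gamma_*(\beta)=\max\Big\{\frac38+\frac\beta2,\ \frac14+\beta\Big\}$$
for every $\beta\ge0$. Theorem 3.2 gives the minimax exponents beyond it. Since $\gamma_*(0)=3/8>1/3$, root-$n$ estimation is possible at every polynomial noise level $\gamma<1/3$ covered by [13], even when $\mu$ is unknown and discontinuous.

The two branches of $\gamma_*$ have different causes. When $\gamma>1/2$, the observed path is monotone, and a random drift adds apparent noise. When $\gamma<1/2$, the path revisits each level many times, which exposes that effect. A rapidly oscillating drift can then still remove apparent noise through homogenization.

Section 2 gives the assumptions and the estimators. Section 3 states the main results and reduces them to the appendices. Appendix A proves the lower bounds, and Appendix B analyzes the estimators.

## 2 Assumptions and Estimator Construction

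### 2.1 Assumptions

**(A1) Sampling.** We observe $X_{i/n}$ for $0\le i\le n$. The noise level $\varepsilon=n^{-\gamma}$ is known, with $\gamma>0$ fixed.

**(A2) Diffusion coefficient.** The set $\Theta\subset\mathbb R^d$ is compact and convex, and $\theta$ lies in a closed ball $\Theta_0$ in its interior. The function $\sigma$ is smooth and bounded away from $0$, and it is bounded together with each of its derivatives.

**(A3) Identification.** On every interval $[0,x]$ with $x>0$, the functions $\sigma(\cdot,\theta)$ are distinct, and the components of $\dot l(\cdot,\theta)=\partial_\theta\log\sigma(\cdot,\theta)$ are linearly independent.

**(A4) Drift.** We have $b\in\mathcal B(\beta,L)$ with $\beta$ known. For the lower bounds, $L$ exceeds a constant $L_0(\sigma,\beta)$.

Constants $c,C$ do not depend on $n$, $b$ or $\theta$. The symbol $\tilde O$ hides powers of $\log n$. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

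### 2.2 Rescaling and contrast

Put
$$\lambda=\frac{\varepsilon}{\sqrt n},\qquad B=\frac1{n\lambda}=n^{\gamma-1/2},\qquad R=\lceil\log^2n\rceil,\qquad \alpha=Bn^{-\beta},\qquad \alpha_1=B\lambda^\beta .$$
The process $Y_t=X_{t/n}/\lambda$ is observed at integer times. With a rescaled Brownian motion, again written $W$, it solves
$$dY_t=\bar b(Y_t)dt+\bar\sigma(Y_t)dW_t,\qquad \bar b(y)=Bb(\lambda y),\quad\bar\sigma(y)=\sigma(\lambda y,\theta).$$
Write $Z_i=W_{i+1}-W_i$. Let $P_t$ and $p_t$ be the semigroup and transition density of $Y$. Its scale density is $s'=\exp(-\int2\bar b/\bar\sigma^2)$ and its speed density is $m=2/(\bar\sigma^2s')$. The notation $[x,y]$ means the interval between $x$ and $y$, in either order.

We use only levels up to about $x^*=(\lfloor X_1\log n\rfloor-1)/\log n$. From these we construct a positive measure $\hat N$, which estimates occupation time, and a signed measure $\hat V$, which estimates $\sigma^2$ times occupation time. The estimator $\hat\theta$ minimizes over $\Theta$ the contrast
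$$\mathbb U(\theta')=\hat V\big(\sigma^{-2}(\cdot,\theta')\big)+\hat N\big(\log\sigma^2(\cdot,\theta')\big).\tag{2.1}$$

### 2.3 Crossing statistics for $\gamma<1/2$

The drift classes are nested up to a change of $L$, so we may lower $\beta$. If $\gamma<3/8$, replace $\beta$ by $0$. If $\gamma\ge3/8$ and $\beta\ge1/4$, replace it by some $\beta'<1/4$ with $\gamma<\gamma_*(\beta')$. We then have $\beta<1/4$ and $\alpha_1\ge\lambda$.

The construction rests on the following identity, proved in Lemma B.2. For every level $z$,
$$\iint m(x)p_1(x,y)\mathbf 1\{z\in[x,y]\}\int_{[x,y]}\frac{du}{\bar\sigma^2(u)m(u)}\,dx\,dy=1.\tag{2.2}$$
We estimate $mp_1$ and $m$ from separate returns of the path to a window, and replace $1/m$ by a polynomial.

**Windows and returns.** Choose a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. For integers $1\le w\le x^*/(\lambda R)$, put
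$$\chi_w(y)=\chi(y/R-w),\quad D_w=[(w-2)R,(w+2)R],\quad c_-=(w+3)R,\quad c_+=(w+4)R.$$
A *return* is a maximal run of consecutive indices with $Y_i<c_+$, other than the initial run, that contains an index with $Y_i\le c_-$. Its *record* $\omega$ lists $(Y_i,Y_{i+1},Z_i)$ for the indices of the run with $Y_i\in D_w$. The variables $Z_i$ are used only in the proofs. Let $\omega_1,\dots,\omega_{M_w}$ be the records in chronological order.

**Tuning.** Fix an integer $J\ge6$ with $B^{J/4}\le n^{-3}$, and then a small $\eta>0$. Let $K$ be a smooth even kernel supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,J$. Put $K_h=K(\cdot/h)/h$ and
$$M_0=\lceil n^{-\eta}/B\rceil,\qquad h_s=2^{-s}n^{2\eta}B,\qquad A_s=\alpha_1h_s^{1+\beta}.$$
Define the exponents
$$r_k=\frac{k\{k(1+\beta)-2(k-1)\gamma\}}{k(3+2\beta)-1},\qquad k\ge1.\tag{2.3}$$
If $\gamma<\gamma_*(\beta)$, set $\delta=A_0^2$, which is at most $n^{-1/2-\eta}$ for small $\eta$. Otherwise set $\delta=n^{-\min_kr_k}$. Let $S\ge0$ be the least integer with $A_S^2\le\delta$.

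**Local estimates.** Discard windows with $M_w<2M_0$. In the others, define
$$\hat\rho=1\vee\frac1{M_0R}\sum_{a\le M_0}\sum_{i\in\omega_a}\chi_w(Y_i),\qquad N_h(\omega,u)=\sum_{i\in\omega}K_h(u-Y_i),$$
$$\mathcal C(\omega,u)=\frac1R\sum_{i\in\omega}\mathbf 1\{u\in[Y_i,Y_{i+1}]\}\int_{[Y_i,Y_{i+1}]}\chi_w ,$$
$$F_0=1-N_{h_0}/\hat\rho,\qquad F_s=(N_{h_{s-1}}-N_{h_s})/\hat\rho\quad(1\le s\le S).$$
Call a word $(s_1,\dots,s_j)\in\{0,\dots,S\}^j$, with $0\le j\le J$, *retained* if $\prod_{l:s_l\ge1}A_{s_l}\ge\delta$. Set
$$\hat v_w=\sum_{\text{retained words}}\ \operatorname{Avg}\ \frac1{\hat\rho}\int_{|u-wR|\le3R/2}\mathcal C(\omega_{a_0},u)\prod_{l=1}^jF_{s_l}(\omega_{a_l},u)\,du,\tag{2.4}$$
where the average is over distinct $a_0,\dots,a_j\in(M_0,M_w]$. With $x_w=\lambda wR$ and $\hat n_w=(M_w-M_0)\hat\rho R$, put
$$\hat N(g)=\frac1n\sum_w\hat n_wg(x_w),\qquad\hat V(g)=\frac1n\sum_w\hat n_w\hat v_wg(x_w).$$

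### 2.4 Difference statistics for $1/2\le\gamma<\beta+1/2$

Project $(1,0,\dots,0)\in\mathbb R^R$ onto the orthogonal complement of the polynomial sequences of degree less than $\beta$. Normalize the result to a unit vector $(d_0,\dots,d_{R-1})$. Then $d_j=\mathbf 1_{j=0}+O(1/R)$. With $g_i=g(X_{i/n})\mathbf 1\{0\le X_{i/n}\le x^*\}$, put
$$\hat N(g)=\frac1n\sum_{i\le n-R}g_i,\qquad\hat V(g)=\frac1n\sum_{i\le n-R}g_i\Big(\sum_jd_j(Y_{i+j+1}-Y_{i+j})\Big)^2 .$$

## 3 Main Asymptotic Results

The *minimax exponent* $r^*(\beta,\gamma)$ is the supremum of those $r$ for which some estimator satisfies $n^r(\hat\theta-\theta)\to0$ in probability, uniformly over $\Theta_0\times\mathcal B(\beta,L)$.

**Theorem 3.1 (Sharp balance condition).** *Assume (A1)–(A4).*

*(i) If $\gamma<\gamma_*(\beta)$, then, uniformly over $\Theta_0\times\mathcal B(\beta,L)$,*
$$\sqrt n\,I_n^{1/2}(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),\qquad I_n=\frac2n\sum_{i<n}\dot l\dot l^{\top}(X_{i/n},\hat\theta).$$
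*For fixed $(b,\theta)$, $I_n$ converges in probability to $2\int_0^1\dot l\dot l^\top(\mathcal X_t,\theta)dt$, where $\int_0^{\mathcal X_t}dx/b(x)=t$.*

*(ii) If $\gamma>\gamma_*(\beta)$, then $r^*(\beta,\gamma)<1/2$.*

The limiting covariance in (i) is the one obtained in [4, 6, 17] with a correctly specified parametric drift.

**Theorem 3.2 (Minimax exponents).** *Assume (A1)–(A4).*

*(a) If $\gamma<1/2$, then $1/3<\min_kr_k\le r^*\le\min(r_1,r_2)$. In particular,*
$$r^*(\beta,\gamma)=\min\Big\{\frac12,\ \frac{4(1+\beta-\gamma)}{5+4\beta}\Big\}\qquad\text{if also }\ \gamma\le\frac{(1+\beta)(13+12\beta)}{28+24\beta}.$$
*The last condition is automatic when $\beta\ge1/13$.*

*(b) If $\gamma\ge1/2$, then*
$$\min\{\tfrac12,(1+2\beta-2\gamma)_+\}\le r^*\le\min\big\{\tfrac12,\max(1+2\beta-2\gamma,\,1-\gamma,\,0)\big\}.$$
*The bounds coincide if $\gamma\le2\beta$ or $\gamma\ge1$. Hence they always coincide when $\beta\ge1/2$.*

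For a measurable drift and $3/8\le\gamma\le13/28$, the minimax rate is therefore $(n\varepsilon)^{-4/5}$ on the polynomial scale.

**Corollary 3.3 (CEV elasticity).** *In (1.1), let $x\mapsto-\mu(s_0e^{-x})$ range over $\mathcal B(\beta,L)$, with $L$ sufficiently large. Both theorems hold for $\theta=\vartheta$ and for $\theta=(\nu,\vartheta)$. Let $\gamma<\gamma_*(\beta)$ and $\mathcal S_t=s_0e^{-\mathcal X_t}$. Then $\sqrt n(\hat\vartheta-\vartheta)$ has limiting variance*
$$\Big(2\int_0^1\log^2\mathcal S_t\,dt\Big)^{-1}\quad\text{or}\quad\Big(2\int_0^1\Big(\log\mathcal S_t-\int_0^1\log\mathcal S_u\,du\Big)^2dt\Big)^{-1},$$
*according as $\nu$ is known or unknown.*

**Remark 3.4 (What is not determined).** The theorems do not resolve logarithmic factors, nor the limit law at $\gamma=\gamma_*(\beta)$. Where the bounds in Theorem 3.2 differ, we do not claim that either is sharp.

### 3.1 Proof of the main results

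**Remark 3.5 (Structure of the proof).** For the lower bounds, we randomize the drift so that two values of $\theta$ both produce nearly the law of one Gaussian random walk. For the upper bounds, we control
$$\mathbb G(g)=\hat V\big(g/\sigma^2(\cdot,\theta)\big)-\hat N(g)$$
and apply a minimum-contrast argument.

*Proof of Theorems 3.1 and 3.2.* The upper bounds on $r^*$ are Theorems A.2 and A.4 and Remark A.5. Note that $r_1=1/2$, and that $r_2<1/2$ exactly when $\gamma>3/8+\beta/2$. Theorem 3.1(ii) thus follows from Theorem A.2 if $\gamma\le1/2$, and from Theorem A.4 if $\gamma>1/2$.

For attainability, it suffices to consider sequences $(b_n,\theta_n)$ along which $\theta_n$ converges and $X$ converges to a deterministic path $\mathcal X$; see Section B.1. With $\varrho_{\theta'}=\sigma^2(\cdot,\theta_n)/\sigma^2(\cdot,\theta')$,
$$\mathbb U(\theta')=\mathbb G(\varrho_{\theta'})+\hat N(\varrho_{\theta'}-\log\varrho_{\theta'})+\text{const}.$$
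By Theorems B.6 and B.8, the first term and its first two derivatives tend to $0$ uniformly in $\theta'$. By the same theorems, $\hat N$ converges to the occupation measure of $\mathcal X$.

Assumption (A3) now gives consistency. It also shows that the Hessian near $\theta_n$ converges to $2I$, where $I=2\int_0^1\dot l\dot l^\top(\mathcal X_t)dt$ is positive definite. Since $\partial\mathbb U(\theta_n)=-2\mathbb G(\dot l)$,
$$\hat\theta-\theta_n=(I^{-1}+o_P(1))\,\mathbb G(\dot l).$$
The rates follow from Theorems B.6 and B.8, because $\eta$ is arbitrary. If $\gamma<\gamma_*(\beta)$, those theorems give
$$\sqrt n\,\mathbb G(g)=n^{-1/2}\sum_{i<n}g(X_{i/n})(Z_i^2-1)+o_P(1).\tag{3.1}$$
The martingale central limit theorem then proves Theorem 3.1(i).

It remains to compare the exponents. For $\gamma<1/2$ we have $r_k>(1+\beta)/(3+2\beta)\ge1/3$ and $r_k\to\infty$. The extra condition in Theorem 3.2(a) is equivalent to $r_3\ge r_2$. The numerator of (2.3), minus $r_2$ times its denominator, is convex in $k$ and vanishes at $k=2$. So $r_3\ge r_2$ implies $r_k\ge r_2$ for all $k\ge3$. ∎

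*Proof of Corollary 3.3.* Before absorption, $X=\log(s_0/S)$ solves (1.2), driven by $-W$, with
$$\sigma=\nu s_0^{\vartheta-1}e^{(1-\vartheta)x},\qquad b=-\mu(s_0e^{-x})+\varepsilon^2\sigma^2/2 .$$
It stays in a fixed compact interval with probability tending to $1$, uniformly. We may therefore modify $\sigma$ outside that interval so that (A2) holds. The term $\varepsilon^2\sigma^2/2$ changes $L$ by at most a factor $2$, and (A3) is immediate. The variances are read off from $I^{-1}$. ∎

## Appendix A Hiding the Diffusion Parameter in the Drift

### A.1 State mapping and Gaussian benchmark

Take $\theta_0,\theta_1\in\Theta_0$ at distance $\delta=n^{-r}$. For a large constant $C$ and a sign chosen below, put
$$\sigma_*^2=\frac{\sigma^2(\cdot,\theta_0)}{1\pm C\delta},\qquad U_t=\frac1\lambda\int_0^{X_{t/n}}\frac{dx}{\sigma_*(x)}.$$
Under either $\theta_j$,
$$dU_t=(B+q(U_t))dt+\sqrt{a(U_t)}\,dW_t,\qquad a=1\pm\delta\kappa,\tag{A.1}$$
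where $1\le\kappa\le C'$ and $\kappa^{(k)}=O(\lambda^k)$. The function $q$ corresponds to the drift
$$b=\sigma_*(1+q/B)+\tfrac12\varepsilon^2a\sigma_*\sigma_*'.$$
Call $q$ *admissible* if $q/B$, as a function of $x$, tends to $0$ in $C^\beta$. In that case $b\in\mathcal B(\beta,L_0)$ for large $n$.

Let $P_*$ be the law of the $n$-step random walk with $\mathcal N(B,1)$ increments, and let $p_*$ be its transition density. Suppose that, for each $j$, a prior on admissible $q$ gives a mixture law $\bar P$ of $(U_i)_{i\le n}$ with
$$\|\bar P-P_*\|_{\rm TV}\to0.\tag{A.2}$$
Then no test separates $\theta_0$ from $\theta_1$, so $r^*\le r$.

### A.2 Removing noise by homogenization

Let $\gamma\le1/2$ and take the plus sign. Let $\ell\to0$. Choose a smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$. For signs $\xi=(\xi_j)_{j\in\mathbb Z}$ and complex $|\tau|\le\sqrt\ell$, put
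$$\mathsf m(u)=1+\tau\sum_j\xi_j\sqrt{\kappa(j\ell)}\,\psi(u/\ell-j),\qquad \mathsf s=\frac1{(1+\tau^2\kappa)\mathsf m},$$
$$\mathcal Lf=\frac{(f'/\mathsf s)'+2Bf'/\mathsf s}{2\mathsf m}.$$
At $\tau=\sqrt\delta$, this is the generator of (A.1) with
$$q=(a-1)B+a'/2+a\mathsf m'/(2\mathsf m).\tag{A.3}$$
For real $\tau$, let $p_\xi$ be the unit-time transition density of $\mathcal L$.

**Lemma A.1 (Homogenized transition density).** *We have $p_\xi(x,y)/p_*(x,y)=\mathsf m(y)+F_\xi(x,y)$, where*
$$|F_\xi|\le C|\tau|\ell\,e^{(y-x)^2/16},\qquad|F_\xi+F_{-\xi}|\le C\tau^2\sqrt\ell\,e^{(y-x)^2/16}.$$

*Proof.* Both $\mathsf m-1$ and $\mathsf s-1$ are $O(|\tau|)$. Their averages over a cell $[j\ell,(j+1)\ell]$ are $0$ and $O(|\tau|^3+|\tau|^2\lambda\ell)$, respectively. Hence
$$\Big|\int_x^y(\mathsf m-1)\Big|+\Big|\int_x^y(\mathsf s-1)\Big|\le C|\tau|\ell(1+|y-x|).\tag{A.4}$$

**Step 1 (Riccati equation).** Let $|z|\ge2$ and $|\arg z|\le\pi/3$. The equation $\mathcal Lf=\frac12(z^2-B^2)f$ becomes, for $v=f'/(\mathsf sf)$,
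$$v'+\mathsf sv^2+2Bv=\mathsf m(z^2-B^2).$$
Writing $v_\pm=-B\pm z+\phi_\pm$, we get
$$\phi_\pm'\pm2z\phi_\pm=(\mathsf m-1)(z^2-B^2)-(\mathsf s-1)v_\pm^2-\phi_\pm^2 .$$
Invert the left side by one-sided convolution with $e^{-2z|u|}$, an operator of supremum norm at most $1/|z|$. This gives a contraction on the ball $\|\phi\|_\infty\le C|\tau||z|$. Its fixed point is holomorphic in $(\tau,z)$.

By (A.4) and integration by parts, the convolutions of $\mathsf m-1$ and $\mathsf s-1$ are $O(|\tau|\ell)$. Thus $\|\phi_\pm\|_\infty\le C|\tau|\ell|z|^2+C|\tau|\|\phi_\pm\|_\infty$, and
$$\|\phi_\pm\|_\infty\le C|\tau||z|\min(1,\ell|z|).$$

**Step 2 (Laplace inversion).** Put $D=|y-x|$. For real $\tau$, the resolvent density at $(z^2-B^2)/2$ is
$$\frac{2\mathsf m(y)}{v_+(y)-v_-(y)}\exp\Big(\int_y^x\mathsf sv_\pm\Big)=\frac{\mathsf m(y)}z\,e^{B(y-x)-zD}\,e^{E},$$
with $v_+$ used for $x\le y$ and $v_-$ otherwise. This formula defines $E$ for complex $\tau$ too. Step 1 and (A.4) give
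$$|E|\le C|\tau|\min\{1+|z|D,\ \ell|z|^2(1+D)\}.$$
For real $\tau$ the generator is self-adjoint. We may therefore invert along $z=2+D+te^{\pm i\pi/3}$, $t\ge0$, and obtain
$$F_\xi=\frac{\mathsf m(y)}{i\sqrt{2\pi}}\int e^{(z-D)^2/2}(e^E-1)\,dz .$$
On this contour, $\operatorname{Re}(z-D)^2=4+2t-t^2/2$ and
$$|e^E-1|\le C|\tau|\ell(1+D+t)^3e^{C|\tau|(1+D+t)^2}.$$
This proves the first bound, for all complex $|\tau|\le\sqrt\ell$.

Changing $\xi$ to $-\xi$ is the same as changing $\tau$ to $-\tau$. So $F_\xi+F_{-\xi}$ is holomorphic in $\tau$ with a double zero at $0$. The Schwarz lemma gives the second bound. ∎

**Theorem A.2.** *If $\gamma\le1/2$ and $r_2<r<1/2$, then (A.2) holds for a suitable prior.*

*Proof.* Take $\ell=Bn^{2r-1-\eta}$, $\tau=\sqrt\delta$, and independent uniform signs. Since $r>r_2$, for small $\eta$ we have $\sqrt\delta=o(\alpha_1\ell^{1+\beta})$. Hence $\tau\le\sqrt\ell$, and (A.3) is admissible.

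**Step 1 (Predictive densities).** Let $I_w=[wR,(w+1)R)$. Let $\mathcal J_w$ index the cells meeting $I_{w-1}\cup I_w\cup I_{w+1}$. Let $\mathcal K_{i,w}$ be the relative entropy of the posterior of $\xi_{\mathcal J_w}$, given $U_0,\dots,U_i$, with respect to its prior.

For $x\in I_w$, the signs outside $\mathcal J_w$ affect $p_\xi(x,\cdot)$ negligibly in total variation. Lemma A.1 bounds $p_\xi/p_*$ in $L^4(p_*)$, so their effect on this ratio is also negligible in $L^2(p_*)$.

On $\{U_i\in I_w\}$, Pinsker's inequality and superadditivity of relative entropy give
$$\sum_{j\in\mathcal J_w}\mathbb E[\xi_j\mid U_0,\dots,U_i]^2\le2\mathcal K_{i,w}.$$
So the posterior mean of $\mathsf m-1$ has squared $L^2(p_*)$ norm at most $C\delta\ell\mathcal K_{i,w}$. By Lemma A.1 and Pinsker's inequality, the posterior mean of $F_\xi$ has norm at most $C\delta\sqrt\ell+C\ell\sqrt{\delta\mathcal K_{i,w}}$. The chain rule and the bound $\mathrm{KL}\le\chi^2$ yield
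$$\mathrm{KL}(\bar P\,\|\,P_*)\le Cn\delta^2\ell+C\delta\ell\sum_w\mathbb E\sum_{i<n}\mathbf 1\{U_i\in I_w\}\mathcal K_{i,w}+o(1).\tag{A.5}$$

**Step 2 (Information in one window).** The drift of $U$ is of order $B$. From a point of a window of length $O(R)$, the chain moves a distance $R$ beyond the window within $R^2$ steps with probability at least $c$. It then never returns with probability at least $cBR$. Outside a negligible event, each window is therefore visited $\tilde O(1/B)$ times, and the path stays in a deterministic set of $\tilde O(nB)$ windows.

The process $\mathcal K_{i,w}$ is a submartingale in $i$, bounded by $|\mathcal J_w|$. Optional stopping at the successive visits bounds the $w$-th summand in (A.5) by $\tilde O(1/B)\,\mathbb E\mathcal K_{n,w}$, up to negligible terms.

Now $\mathbb E\mathcal K_{n,w}$ is the mutual information between $\xi_{\mathcal J_w}$ and the data. Since the signs are independent, conditioning on the other signs can only increase it. It is thus at most $\mathbb E\,\mathrm{KL}(P_\xi\|Q)$, where $P_\xi$ is the law of the data given $\xi$, and $Q$ is any law depending only on the other signs.

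Let $Q$ use the kernel $p_*$ on $I_{w-2}\cup\dots\cup I_{w+2}$. Elsewhere let it use $p_\xi$ with the signs in $\mathcal J_w$ set to $+1$. A step of the first kind costs $O(\delta)$ by Lemma A.1. A step of the second kind costs a negligible amount by Girsanov's theorem. Hence $\mathbb E\mathcal K_{n,w}=\tilde O(\delta/B)$.

The right side of (A.5) is therefore $\tilde O(n\delta^2\ell/B)+o(1)=\tilde O(n^{-\eta})+o(1)$. ∎

### A.3 Adding noise through a Gaussian drift

Let $\gamma>1/2$ and $0<r<1/2$, and take the minus sign in (A.1). Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Put $z=y-x-B$ and $\mathsf q(x,y)=B^{-1}\int_x^yq$.

**Lemma A.3 (One-step expansion).** *Suppose $\|q\|_\infty+B\|q'\|_\infty=\tilde O(\sqrt\delta)$. For $|z|\le R$, the transition density $p_q$ of (A.1) satisfies*
$$\frac{p_q(x,y)}{p_*(x,y)}-1=\Lambda^0+\Lambda^1+\tilde O(\delta/B+1/n),\qquad\Lambda^0=\frac{\varphi_{a(x)}(z-\mathsf q(x,y))}{\varphi_1(z)}-1,$$
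*where $\Lambda^1$ is linear in $q$ and is $\tilde O(\sqrt\delta/B+1/n)$.*

*Proof.* Put $V_t=\int_{x+Bt}^{U_t}a^{-1/2}$. By Itô's formula, $dV=dW+(f^0+f^1+f^2)dt$, where
$$f^0_t=\frac{q(x+Bt)}{\sqrt{a(x)}},\qquad f^1_t=\frac{q(U_t)}{\sqrt{a(U_t)}}-f_t^0,\qquad|f_t^2|\le C\delta\lambda(1+B|V_t|).\tag{A.6}$$
As a functional of $V$, the term $f^1$ is linear in $q$, and it is $\tilde O(\sqrt\delta(|V_t|/B+1/n))$.

If $V$ were a Brownian motion, $U_1$ would have density $\varphi_{a(x)}(z)(1+\tilde O(1/n))$. The true density is this times the Brownian-bridge expectation of the Girsanov exponential of $f^0+f^1+f^2$.

Let $\mathcal E^0$ be the exponential for $f^0$ alone. Under the bridge, $\sup|V|$ and the total variation of the drift of $V$ have Gaussian tails on the scale $R$. Hence, in every $L^p$, we have $\mathcal E^0=1+\tilde O(\sqrt\delta)$, and the full exponential equals
$$\mathcal E^0+\int_0^1f^1\,dV+\tilde O(\delta/B+1/n).$$
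The bridge expectation of $\mathcal E^0$ is $\exp(\bar fV_1-\bar f^2/2)$, where $\bar f=\mathsf q(x,x+B)/\sqrt{a(x)}$. Finally, $\mathsf q(x,x+B)-\mathsf q(x,y)$ is linear in $q$ and is $\tilde O(\sqrt\delta/B)$. Take $\Lambda^1$ to be $z$ times this difference, plus the bridge expectation of $\int f^1dV$. ∎

**Theorem A.4.** *If $\gamma>1/2$ and $\max(1+2\beta-2\gamma,1-\gamma,0)<r<1/2$, then (A.2) holds for a suitable prior.*

*Proof.* **Step 1 (Prior).** Choose a smooth $\psi$ supported in $[0,1/4]$ with
$$\int\psi=1,\qquad\iint\psi(s)\psi(t)|s-t|\,ds\,dt=0.$$
Such a function exists by continuity. The double integral is positive when $\psi\ge0$, and it becomes negative after adding a large multiple of a nonzero function with integral $0$.

Let $\zeta$ be the convolution of $\psi$ with Gaussian white noise. Then $\operatorname{Var}\int_s^t\zeta=t-s$ whenever $t-s\ge1/4$. Put
$$q(u)=\sqrt\delta\,\kappa(u)\,\zeta\Big(B^{-1}\int_0^u\kappa\Big).$$
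For increasing points $u_k$ with gaps at least $B/4$, polarization shows that the variables $\mathsf q(u_{k-1},u_k)$ are independent. Their variances are $\delta B^{-1}\int_{u_{k-1}}^{u_k}\kappa$.

Call the field *good* on an interval if the corresponding values of $\zeta$ and of its first $\lceil\beta\rceil+1$ derivatives are bounded by $R$. For the prior, multiply $q$ by a smooth cutoff equal to $1$ on $[-nB,2nB]$, and replace it by $0$ unless it is good on the support of the cutoff. The exceptional event is negligible. The resulting $q$ is admissible because $R\sqrt\delta=o(\alpha)$.

We also localize the transition kernel. From the state $x$, use $q$ smoothly cut off outside $[x-B/8,x+9B/8]$, and use $0$ if the field is not good there. This changes $\bar P$ negligibly, so we work with the localized mixture.

**Step 2 (Expansion of the mixture likelihood).** Fix data with $|u_k-u_{k-1}-B|\le R$ for all $k$. Let $1+\Lambda_k$ be the localized density ratio at step $k$. Under the prior, the sequence $(\Lambda_k)$ is $1$-dependent, and $\Lambda_k=\tilde O(\sqrt\delta)$.

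The terms $\Lambda_k^0$ of Lemma A.3 are independent, with $L^2$ norm $\tilde O(\sqrt\delta)$. Gaussian convolution and the variance formula of Step 1 give $\mathbb E\Lambda^0_k=\tilde O(\delta/B+1/n)$. By symmetry, $\Lambda_k^1$ has mean zero on the good event.

For a block $I$ of $j$ consecutive indices, put $\mathfrak m(I)=\mathbb E\prod_{k\in I}\Lambda_k$. Then
$$|\mathfrak m(I)|\le4^{-j}\epsilon,\qquad\epsilon=\tilde O(\delta/B+1/n).$$
For $j=1$ this follows from the preceding remarks. For $j\ge2$, replacing each $\Lambda_k$ by $\Lambda_k^0$ costs $j\,\tilde O(\sqrt\delta/B+1/n)\,\tilde O(\sqrt\delta)^{j-1}$, and the resulting expectation factorizes.

Let $\bar L_k=\mathbb E\prod_{i\le k}(1+\Lambda_i)$, with $\bar L_0=\bar L_{-1}=1$. Expand the product and separate the block of consecutive indices containing $k$:
$$\bar L_k-\bar L_{k-1}=\sum_{j=1}^k\mathfrak m(\{k-j+1,\dots,k\})\,\bar L_{k-j-1}.$$
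By induction, $|\bar L_k/\bar L_{k-1}-1|\le\epsilon$.

**Step 3 (Conclusion).** Let $A$ be the set of data considered in Step 2. Both $P_*(A)$ and $\bar P(A)$ tend to $1$. Successive conditioning gives
$$\mathbb E_*[\bar L_n^2\mathbf 1_A]\le(1+\epsilon^2+n^{-2})^n.$$
This tends to $1$ because $r>1-\gamma$. Hence $\bar L_n\mathbf 1_A\to1$ in $L^2(P_*)$, which proves (A.2). ∎

**Remark A.5 (The parametric bound).** For any $\gamma$, take $q=0$. By (A.6), $V$ has drift $O(\delta(1+|V|))$. The map $V_1\mapsto U_1-x-B$ fixes $0$ and has derivative $1+O(\delta)$. Each transition is therefore within squared Hellinger distance $O(\delta^2)$ of $p_*$. So (A.2) holds for $r>1/2$, and $r^*\le1/2$.

## Appendix B Supporting Results for the Estimators

We use standard one-dimensional diffusion theory [8]: symmetry of $m(x)p_t(x,y)$, the Green function formulas, and the last-exit decomposition. When $B\le1$ we also use
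$$p_1(x,y)\le Ce^{-c(y-x)^2},\qquad\|(P_tf)'\|_\infty\le Ct^{-1/2}\|f\|_\infty\quad(t\le1).\tag{B.1}$$
These follow from the Lamperti transform and the Duhamel series for a bounded drift.

### B.1 Deterministic limit and sampling phase

The equation $\frac12\varepsilon^2\sigma^2f''+bf'=1$ has a solution with $f(0)=0$ and
$$f'(x)=\int_{-\infty}^x\frac{2}{\varepsilon^2\sigma^2(y)}\exp\Big(-\int_y^x\frac{2b}{\varepsilon^2\sigma^2}\Big)dy .$$
This is a weighted average of $1/b$, so $1/L\le f'\le L$. The martingale $f(X_t)-t$ has bracket $O(\varepsilon^2t)$. Hence $\sup_{t\le1}|X_t-f^{-1}(t)|=O_P(\varepsilon)$.

Every sequence $(b_n,\theta_n)$ thus has a subsequence along which $X$ converges uniformly in probability to a deterministic path $\mathcal X$ with speed in $[1/L,L]$. We work along such a subsequence. For fixed $b$, we have $f'\to1/b$ almost everywhere, which identifies $\mathcal X$.

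With probability tending to $1$, the cutoff $x^*$ takes one of two deterministic values. Also, $Y$ ever falls a distance $D$ below its starting point with probability at most $e^{-cBD}$. So the levels we use are not visited after time $n$, with probability tending to $1$. We may therefore treat $x^*$ as deterministic and let the observations continue indefinitely.

A *crossing* of an interval is the part of the path from its last visit to one endpoint until it first hits the other.

**Lemma B.1 (Uniform phase).** *Consider an interval of length $D\ge R(1\vee B)^3$. The duration $T$ of a crossing is uniform modulo $1$, up to a negligible error in total variation.*

*Proof.* We use the eigenvalue representation of passage times, as in [9]. Let $u_z$ solve $\frac12\bar\sigma^2u''+\bar bu'=zu$, with value $0$ and derivative $1$ at the initial endpoint. Then $\mathbb Ee^{-zT}=u_0/u_z$, evaluated at the final endpoint.

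The denominator is entire of order $1/2$ in $z$. Its zeros are the points $-\nu_j$, where the $\nu_j$ are the Dirichlet eigenvalues of the interval. Hadamard's theorem gives $\mathbb Ee^{-zT}=\prod_j(1+z/\nu_j)^{-1}$.

Put $B_+=1\vee B$. The density $m$ varies by a bounded factor on intervals of length $1/B_+$. Test functions with disjoint supports of that length show that $\nu_j\le CB_+^2$ for $j\le\lfloor DB_+\rfloor$. Therefore
$$|\mathbb Ee^{2\pi ikT}|\le(1+ck^2B_+^{-4})^{-\lfloor DB_+\rfloor/2}\le(1+ck^2)^{-R/4}.$$
The sum over $k\ne0$ is negligible. ∎

### B.2 The crossing identity and independent returns

In this subsection and the next, $\gamma<1/2$.

**Lemma B.2.** *Identity (2.2) holds.*

*Proof.* Tanaka's formula for the martingale $s(Y)$ gives
$$\mathbb E_x\big[|s(Y_1)-s(z)|\mathbf 1\{z\in[x,Y_1]\}\big]=\int_0^1\frac{p_t(x,z)}{m(z)}dt .$$
Integrated against $m(x)dx$, the right side equals $1$. By symmetry of $m(x)p_1(x,y)$, the integrated identity also holds with $|s(x)-s(z)|$ in place of $|s(Y_1)-s(z)|$. Add the two, and use $|s(y)-s(x)|=\int_{[x,y]}2/(\bar\sigma^2m)$. ∎

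**Lemma B.3 (Regeneration).** *Fix $w$. Up to a negligible error in total variation, the following holds. Given $M_w$ and the records of all windows $w'\ge w+7$, the records of window $w$ are independent, with a common deterministic law. This law has three properties, up to negligible errors.*

*(a) The number of entries of a record is $O(R^2)$ in every $L^p$.*

*(b) There is a constant multiple $\rho$ of $m$, with $\rho\asymp R$ on $D_w$, such that for polynomially bounded $\phi$,*
$$\mathbb E\sum_{i\in\omega}\phi(Y_i,Y_{i+1},Z_i)=\int_{D_w}\rho(x)\,\mathbb E_x\phi(x,Y_1,Z_0)\,dx.$$

*(c) For $\phi_1,\phi_2\ge0$, we have $\mathbb E\sum_{i\ne j\in\omega}\phi_1(Y_i)\phi_2(Y_j)=\tilde O(\|\phi_1\|_1\|\phi_2\|_1)$.*

*Moreover, $M_w$ is dominated by a geometric variable with mean $C/(BR)$.*

*Proof.* **Step 1 (Independence).** Remove from the path all crossings of $[c_-,c_+]$. After an initial segment, what remains alternates between two kinds of segments. *Upper* segments start at $c_+$ and stay above $c_-$. *Lower* segments start at $c_-$ and stay below $c_+$. The sequence ends with the first infinite upper segment. Each upper segment is infinite with probability at least $cBR$, which gives the bound on $M_w$.

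By the strong Markov property and the last-exit decomposition, the segments and crossings are drawn from mutually independent i.i.d. sequences. By Lemma B.1, we may take the crossing durations to be uniform modulo $1$. The phases of the sampling grid at the starts of the segments are then independent and uniform, and independent of the segments. Observations made during crossings affect neither the number of returns nor their records.

Discard steps during which the path oscillates by more than $R/4$. This is a negligible change. After it, each entry is determined by one segment and its phase.

Call an upper segment *seen* if it contains an observation at or above $c_+$. This has probability at least $c$. Between consecutive seen segments lies a group of lower segments, geometric in number. These groups are i.i.d. and independent of the list of seen segments. The returns correspond exactly to the groups containing an observation at or below $c_-$, and a group does so with probability at least $c$. The records of the windows $w'\ge w+7$ are functions of the list of seen segments. This proves the first assertion.

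**Step 2 (Moments).** From any point within $O(R)$ of $D_w$, the observed chain exceeds $c_+$ within $R^2$ steps with probability at least $c$. This gives (a).

With a uniform phase, the expected sum over grid times equals the expected time integral. For $x\le c_-$, the Green function of the process started at $c_-$ and killed at $c_+$ is $(s(c_+)-s(c_-))m(x)$. The Markov property and Wald's identity now give (b).

For (c), take $\phi_2$ supported in $D_w$ and consider $i<j$ in one lower segment. Condition at time $j-1$ and use
$$P_1\phi_2(x)\le C\|\phi_2\|_1e^{-c\operatorname{dist}(x,D_w)^2}.$$
The sum of the exponential factors along the segment has expectation $O(R^2)$. Pairs from different segments of a group are handled by independence and (b). ∎

All statistics below have polynomially bounded moments of every order. Negligible changes in total variation therefore change their moments negligibly.

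Write $\mathbb E_w$ and $\operatorname{Var}_w$ for moments under the law of Lemma B.3, given $M_w$ and the first $M_0$ records. Let $T_w$ be statistics of the respective windows, with $\mathbb E_wT_w=0$. By the lemma, they are orthogonal at lags of at least $7$, up to negligible terms. Hence
$$\mathbb E\Big(\sum_wT_w\Big)^2\le13\sum_w\mathbb ET_w^2+o(1).\tag{B.2}$$
There are $O(nB/R)$ windows, so $\sum_w\mathbb EM_w=O(n/R^2)$. By Rosenthal's inequality, we may also assume that
$$\sup_{D_w}|\rho/\hat\rho-1|\le B^{1/4}\tag{B.3}$$
in every window that is used.

### B.3 Bias, variance and expansion of the crossing statistics

Put $\mathcal C(u)=\mathbb E\,\mathcal C(\omega,u)$, $\rho_h=K_h*\rho$, $\bar\sigma_w=\bar\sigma(wR)$ and $Q(x)=\sum_{j=0}^J(1-x)^j$. Let $H$ be a primitive of $\chi_w$. We omit negligible terms. By Lemma B.3(b) and symmetry,
$$\mathcal C(u)=-\frac2R\int_u^\infty\rho\,(P_1H-H).\tag{B.4}$$
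Integrating (2.2) against $\chi_w(z)/R$ gives $\int\mathcal C/(\bar\sigma^2\rho)=1$. Consequently
$$\int\mathcal C/\rho=\bar\sigma_w^2+\tilde O(\lambda).\tag{B.5}$$

**Lemma B.4 (Bias).** $\mathbb E_w\hat v_w=\bar\sigma_w^2+\tilde O(\delta+\lambda)$.

*Proof.* **Step 1 (Regularity).** Call a function on $D_w$ *regular* if it is the sum of two parts. The smooth part has every derivative $\tilde O(1)$. The rough part has $C^{1+\beta}$ norm $\tilde O(\alpha_1)$, where for $\beta=0$ this means the Lipschitz norm.

Freeze $\bar b$ and $\bar\sigma$ at $wR$. Since $(\log\rho)'=2\bar b/\bar\sigma^2-(\log\bar\sigma^2)'$, both $\rho$ and $\rho^{-2}$ are regular.

Let $P^0_t$ be the frozen semigroup. The difference of the two generators, applied to $P_t^0H$, is uniformly $\tilde O(\alpha_1)$. Duhamel's formula and (B.1) then give $\|P_1H-P_1^0H\|_{C^1}=\tilde O(\alpha_1)$. By (B.4), $\mathcal C$ is regular, and hence so is $\mathcal C/\rho^2$.

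**Step 2 (Polynomial approximation).** Regularity and the choice of $J$ give $\rho_{h_s}-\rho=\tilde O(A_s)$. So $\mathbb E_wF_s=\tilde O(A_s)$ for $s\ge1$. There are $\tilde O(1)$ words in all, and the omitted ones have total mean $\tilde O(\delta)$.

Put $h=h_S$. The sum over all words has mean $\hat\rho^{-1}\int\mathcal C\,Q(\rho_h/\hat\rho)$. By (B.3) and the choice of $J$, this equals $\int\mathcal C/\rho_h+\tilde O(\delta)$. Expanding $1/\rho_h$ gives
$$\mathbb E_w\hat v_w=\int\frac{\mathcal C}\rho-\int\frac{\mathcal C}{\rho^2}(K_h*\rho-\rho)+\tilde O(\delta).$$

**Step 3 (The linear error).** Insert smooth cutoffs, so that $\mathcal C/\rho^2$ and $\rho$ have compact support. Split each into its smooth and rough parts. Since $K$ is even, any term containing a smooth part is $\tilde O(h^J)=\tilde O(\delta)$.

For the two rough parts $f_1,f_2$, put $\Phi(v)=\int f_1(u)f_2(u+v)du$. Then
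$$\Phi''(v)+\Phi''(-v)-2\Phi''(0)=\int\big(f_1'(u+v)-f_1'(u)\big)\big(f_2'(u+v)-f_2'(u)\big)du=\tilde O(\alpha_1^2|v|^{2\beta}).$$
The second moment of $K$ vanishes, so
$$\int K(v)\big(\Phi(hv)-\Phi(0)\big)dv=\tilde O(\alpha_1^2h^{2+2\beta})=\tilde O(\delta).$$
Now apply (B.5). ∎

**Lemma B.5 (Variance).** *Put $M'=M_w-M_0$. Then*
$$\operatorname{Var}_w\hat v_w=\tilde O\big((1+n^{1+J\eta}\delta^2)/M'\big).$$
*If $S=0$, the variance is $\tilde O(1/M')$, and the Hoeffding components of order at least $2$ contribute $\tilde O(n^{-\eta}/M')$.*

*Proof.* In (2.4), split each factor into its mean and its centered part. Fix a word and the nonempty set $A$ of centered factors. Give $F_s$ the bandwidth $h_s$, and give $\mathcal C$ the bandwidth $1$. By Lemma B.3, a factor of bandwidth $h$ has covariance function
$$\tilde O\big(1+h^{-1}\mathbf 1\{|u-v|\le4h\}\big).$$
Multiply these bounds and integrate over $u,v$. The integration absorbs the reciprocal of the smallest bandwidth. The corresponding degenerate $U$-statistic therefore has variance
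$$\tilde O\Big(\frac1{M'}{\prod}'\frac1{M_0h}\Big),$$
where the product is over the factors in $A$, with one factor of smallest bandwidth left out. Each of $F_0$ and $\mathcal C$ contributes at most $n^{-\eta}$ to this product. This proves the statements for $S=0$.

Now suppose $A$ contains $k\ge1$ factors $F_s$ with $s\ge1$. Define $\ell_k$ by $(\alpha_1\ell_k^{1+\beta})^k=\delta$. Since the word is retained, the geometric mean of these $k$ bandwidths is at least $\ell_k$. Removing the smallest cannot decrease it. The product is thus at most $(n^\eta B/\ell_k)^{k-1}$. For $\delta=n^{-r}$, the inequality $(B/\ell_k)^{k-1}\le n\delta^2$ is exactly $r\le r_k$. ∎

**Theorem B.6 (Crossing statistics).** *Let $\gamma<1/2$. Then $\hat N(g)\to\int_0^1g(\mathcal X_t)dt$ and $\mathbb G(g)\to0$ in probability, uniformly over $\|g\|_{C^1}\le1$. For $g=g_n$ bounded in $C^1$, (3.1) holds if $\gamma<\gamma_*(\beta)$. Otherwise $\mathbb G(g)=O_P(n^{J\eta-\min_kr_k})$.*

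*Proof.* **Step 1 (Rates).** We have
$$n\mathbb G(g)=\sum_wg(x_w)\hat n_w(\hat v_w/\bar\sigma_w^2-1).$$
For every bounded $g$, Lemmas B.4 and B.5 and (B.2) give
$$\|\mathbb G(g)\|_{L^2}=\tilde O(n^{-1/2}+n^{J\eta/2}\delta)\,\|g\|_\infty .$$
Uniformity follows from the representation $\mathbb G(g)=g(0)\mathbb G(1)+\int_0^{x^*}g'(x)\,\mathbb G(\mathbf 1_{(x,\infty)})dx$.

**Step 2 (Occupation measure).** By (B.3), $\hat n_w=(1+o(1))M'\int\chi_w\rho$. The quantity $M'\int\chi_w\rho$ is the conditional mean of $\sum_{a>M_0}\sum_{i\in\omega_a}\chi_w(Y_i)$. By (B.2), the total fluctuation is $\tilde O_P(\sqrt n)$.

The initial runs, the first $M_0$ returns and the discarded windows contain in total $\tilde O(nBM_0)=\tilde O(n^{1-\eta})$ entries in expectation. Since $\sum_w\chi_w=1$, we get $\hat N(g)=n^{-1}\sum_{i<n}g(X_{i/n})+o_P(1)$. Positivity of $\hat N$ makes the convergence uniform.

**Step 3 (Linear term).** Let $\gamma<\gamma_*(\beta)$, so that $S=0$. The bias and the higher Hoeffding components contribute $o_P(\sqrt n)$ to $n\mathbb G(g)$. What remains is the centered version of $\sum_wg(x_w)\sum_{a>M_0}\Psi_w(\omega_a)$. Here, with $h=h_0$,
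$$\Psi_w(\omega)=\frac R{\bar\sigma_w^2}\int\Big[\mathcal C(\omega,u)\,Q(\rho_h/\hat\rho)+\frac{\mathcal C(u)}{\hat\rho}\,Q'(\rho_h/\hat\rho)\,N_h(\omega,u)\Big]du .$$
In this formula $Q=1+O(B^{1/4})$ and $Q'=-1+O(B^{1/4})$.

Taylor expansion gives $P_1H-H=\frac12\bar\sigma_w^2\chi_w'+O(R^{-3})$. By (B.4), it follows that $R\,\mathcal C/(\bar\sigma_w^2\hat\rho)=\chi_w+O(R^{-2})$.

Next define
$$\psi_w(x,z)=z^2\int_0^1\chi_w(x+v\bar\sigma(x)z)\,dv-e_w(x),$$
where $e_w(x)$ is the mean of the first term for standard normal $z$. Then $e_w=\chi_w+O(R^{-2})$ and $\sum_{w\in\mathbb Z}\psi_w(x,z)=z^2-1$. Since $Y_{i+1}-Y_i=\bar\sigma(Y_i)Z_i+\tilde O(B)$, Lemma B.3(a) yields
$$\Psi_w(\omega)=\sum_{i\in\omega}\psi_w(Y_i,Z_i)+O_{L^2}(1).$$
The sum on the right has mean zero by Lemma B.3(b). By (B.2), the centered remainders add up to $O_P(\sqrt n/R)$.

**Step 4 (Restoring the omitted entries).** In the discarded windows, the returns after the first $M_0$ contribute $\tilde O_P(n^{(1-\eta)/2})$, by (B.2). Whether an entry $i$ belongs to the initial run or to the first $M_0$ returns is determined by $Y_0,\dots,Y_i$. Those entries therefore form a martingale, whose size is of the same order.

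We are left with $\sum_{i<n}\sum_wg(x_w)\psi_w(Y_i,Z_i)$. Its difference from $\sum_{i<n}g(X_{i/n})(Z_i^2-1)$ is a martingale. The conditional variances are $o(1)$, except at $o_P(n)$ indices near the two ends of the path, where they are bounded. This proves (3.1). ∎

### B.4 The difference statistics

Now let $1/2\le\gamma<\beta+1/2$. Then $B\ge1$, and $\alpha$ is polynomially small. Let $U=\int_0^Ydy/\bar\sigma$, so that $dU=\mu_U(U)dt+dW$ with $\mu_U\asymp B$. Its Green function, from any starting point below $u$, is
$$G(u)=2\int_u^\infty\exp\Big(-2\int_u^y\mu_U\Big)dy .$$

**Lemma B.7 (Sums over the observations).** *If $\phi$ is supported in $[0,CnB]$, then*
$$\sum_i\phi(U_i)=\int\phi G+\tilde O_P(\sqrt n\,B\|\phi\|_\infty).$$

*Proof.* Put $D=CRB^3$. If $D\ge nB$, the trivial bound $O_P(n\|\phi\|_\infty)$ suffices.

Otherwise, cut the support into intervals $I_k=[kD,(k+1)D)$. Let $T_k$ be the hitting time of $kD$, and put $\Sigma_k=\sum_{i<T_{k+2}}(\phi\mathbf 1_{I_k})(U_i)$. Later visits to $I_k$ have negligible probability, and $\|\Sigma_k\|_{L^2}\le C\|\phi\|_\infty D/B$.

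For $k\ge1$, Lemma B.1 shows that $T_k$ is uniform modulo $1$ given $\mathcal F_{T_{k-1}}$. Thus $\mathbb E[\Sigma_k\mid\mathcal F_{T_{k-1}}]=\int_{I_k}\phi G$, up to negligible errors. The centered sums form three interlaced martingale difference sequences. Their total variance is at most $C(nB/D)(D/B)^2\|\phi\|_\infty^2$. The term $k=0$ obeys the required bound directly. ∎

**Theorem B.8 (Difference statistics).** *The uniform convergences of Theorem B.6 hold. For $g=g_n$ bounded in $C^1$,*
$$\mathbb G(g)=\frac1n\sum_{i<n}g(X_{i/n})(Z_i^2-1)+o_P(n^{-1/2})+\tilde O_P(n^{2\gamma-1-2\beta}).$$

*Proof.* The convergence of $\hat N$ follows from Section B.1. Both $\hat N$ and $\hat V$ are positive, so the uniform statements follow from the pointwise ones. It remains to prove the expansion, whose last term is $\tilde O_P(\alpha^2)$.

Write $d(t)=d_{\lfloor t\rfloor}$ and $Z_i^d=\sum_jd_jZ_{i+j}$. In every $L^p$,
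$$\sum_jd_j(Y_{i+j+1}-Y_{i+j})=\bar\sigma(Y_i)Z_i^d+\mathcal D_i+\tilde O(1/n),\qquad \mathcal D_i=\int_0^Rd(t)\bar b(Y_{i+t})dt .$$

**Step 1 (Gaussian term).** We have
$$\sum_ig_i\{(Z_i^d)^2-Z_i^2\}=\sum_kc_{kk}(Z_k^2-1)+\sum_{k<l<k+R}c_{kl}Z_kZ_l,$$
where $c_{kl}=O(1/R)$ is $\mathcal F_k$-measurable. The summands are orthogonal, so the variance is $O(n/R)$.

**Step 2 (Drift terms for $\beta>1$).** Let $y_t$ solve $\dot y=\bar b(y)$ with $y_0=Y_i$. The function $\bar b$ has Lipschitz constant $O(1/n)$. Replacing $Y_{i+t}$ by $y_t$ therefore changes $\mathcal D_i$ by $\tilde O(1/n)$.

The resulting variable is $\mathcal F_i$-measurable. It is $\tilde O(\alpha)$, because $d$ annihilates the Taylor polynomial of $t\mapsto\bar b(y_t)$. The squares of these variables sum to $\tilde O_P(n\alpha^2)$. Their products with $Z_i^d$ form $R$ interlaced martingale difference sequences, and sum to $\tilde O_P(\sqrt n\,\alpha)$. This proves the theorem for $\beta>1$.

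**Step 3 (Drift terms for $\beta\le1$).** Let $\tilde b$ denote $\bar b$ as a function of $u$. Both $\tilde b$ and $\mu_U$ have $\beta$-Hölder constant $O(\alpha_1)$, and $\alpha_1B^\beta=\alpha$. Since $\int d=0$, again $\mathcal D_i=\tilde O(\alpha)$. As in Step 2, only the conditional means of the cross terms need further control.

Let $v$ be $\mu_U$ mollified at scale $B$. Then
$$v-\mu_U=O(\alpha),\qquad v'=O(\alpha/B),\qquad G=1/v+O(\alpha/B^2).$$
The last estimate holds because $G$ is a weighted average of $1/\mu_U$ over distances of order $1/B$.

Starting from $u$, replace the drift on $[0,R]$ by the constant $v(u)$. The Girsanov density is $1+\tilde O(\alpha)$ in $L^2$, and the driving noise changes by $\tilde O(\alpha)$. Gaussian integration by parts then gives
$$\mathbb E_u[\mathcal D_0Z_0^d]=\Gamma(u)+\tilde O(\alpha^2),\qquad\Gamma(u)=\int_0^R\pi(t)\,\tilde b_t'(u+tv(u))\,dt .$$
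Here $\tilde b_t=\tilde b*\varphi_t$ and $\pi(t)=d(t)\int_0^td$. We have $\int_0^R\pi=0$. Also, $\pi(t)\tilde b_t'$ and $\tilde b_t-\tilde b$ are $\tilde O(\alpha_1)$.

Let $I$ be the image of $[0,x^*]$ in the variable $u$, so that $|I|=O(nB)$. Let $k$ denote $g/\sigma$ as a function of $u$. By Lemma B.7,
$$\sum_i(k\Gamma\mathbf 1_I)(U_i)=\int_Ik\Gamma G+\tilde O_P(\sqrt n\,B\alpha_1).\tag{B.6}$$

**Step 4 (The deterministic integral).** We make three changes to $\int_Ik\Gamma G$, each at a cost of $\tilde O(n\alpha^2+1)$.

1. Replace $G$ by $1/v$.
2. Substitute $y=u+tv(u)$. The Jacobian is $1+\tilde O(\alpha/B)$, the shift is $\tilde O(B)$, and $(k/v)'=O(\alpha/B^3+\lambda/B)$. This leaves $\int\pi(t)\int_I(k/v)\,\tilde b_t'\,dy\,dt$.
3. Integrate by parts in $y$, and replace $\tilde b_t$ by $\tilde b$.

The inner expression no longer depends on $t$, so its integral against $\pi$ vanishes.

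**Step 5 (The random error).** In (B.6), $B\alpha_1=\alpha B^{1-\beta}$. If $\gamma<\beta+1/4$, then
$$B\alpha_1\le n^{-1/4+(\beta-1/4)(1-\beta)}\le n^{-7/64}.$$
If $\gamma\ge\beta+1/4$, then
$$\frac{\sqrt n\,B\alpha_1}{n\alpha^2}=B^{-\beta}n^{\beta-1/2}\le n^{-\beta^2+5\beta/4-1/2}\le1 .$$
In both cases the error in (B.6) is $o_P(\sqrt n)+\tilde O_P(n\alpha^2)$. ∎

## References

1. J.-M. Azaïs. Approximation des trajectoires et temps local des diffusions. *Ann. Inst. H. Poincaré Probab. Statist.* 25 (1989).
2. P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50 (1988).
3. L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23 (1995).
4. A. Gloter and M. Sørensen. Estimation for stochastic differential equations with a small diffusion coefficient. *Stochastic Process. Appl.* 119 (2009).
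5. E. Gobet, M. Hoffmann and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32 (2004).
6. R. Guy, C. Larédo and E. Vergu. Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. *Stochastic Process. Appl.* 124 (2014).
7. P. Hall, J. W. Kay and D. M. Titterington. Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* 77 (1990).
8. K. Itô and H. P. McKean. *Diffusion Processes and Their Sample Paths.* Springer, 1965.
9. J. T. Kent. Eigenvalue expansions for diffusion hitting times. *Z. Wahrsch. Verw. Gebiete* 52 (1980).
10. G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24 (1996).
11. S. Lifson and J. L. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *J. Chem. Phys.* 36 (1962).
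12. B. Ning and Y. Shimizu. Estimation of the elasticity for CKLS model from high-frequency observations. arXiv:2512.07301 (2025).
13. B. Ning and Y. Shimizu. Elasticity estimation via the CKLS–CIR transform for small-noise CEV-type diffusions. arXiv:2610.05864 (2026).
14. G. A. Pavliotis and A. M. Stuart. Parameter estimation for multiscale diffusions. *J. Stat. Phys.* 127 (2007).
15. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2 (2008).
16. Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48 (2020).
17. M. Sørensen and M. Uchida. Small-diffusion asymptotics for discretely sampled stochastic differential equations. *Bernoulli* 9 (2003).
18. L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36 (2008).
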